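# Sharpness of the Proportional-Gain Threshold in Fischer–Burmeister Multiplier Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the gain condition for proportional–integral multiplier feedback with the unsmoothed Fischer–Burmeister residual can be relaxed. For $\ell$-strongly convex objectives and full-row-rank constraints $Cx\le d$, Liu and Hu proved global convergence when the proportional gain $k$ satisfies $\|C\|^2<(4k+2)\ell$. We show that, for every $k\ge0$, the constant $4k+2$ is the exact threshold for two stability properties, in the worst case over dimensions and diagonal integral gains. For fixed data and an integral state started at the optimal multiplier, the primal error never exceeds its initial value up to the threshold. Beyond it, for every finite horizon we construct a Euclidean projection problem on which this error grows exponentially over that horizon. For time-varying constraint bounds, all trajectories converge to each other below the threshold. Beyond it, periodic bounds can sustain a nonconvergent trajectory, although the optimizer is constant and every constraint is inactive there.

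## I. Introduction

Multiplier feedback turns a constrained optimization problem into a closed-loop system, in which the multipliers are driven by an error signal built from the constraints [3]. For inequalities, Liu and Hu [1] proposed proportional–integral (PI) feedback of the Fischer–Burmeister (FB) function [2].

Consider $\min f(x)$ subject to $Cx\le d$, where $f$ is $\ell$-strongly convex, $\ell>0$, and $\nabla f$ is globally Lipschitz. With a common proportional gain $k\ge0$ and a diagonal integral gain $K_i\succ0$, the FB-PI dynamics of [1] are
$$
\dot x=-\nabla f(x)-C^\top\mu,\qquad \dot\nu=K_i\psi,\qquad y=Cx-d, \tag{1}
$$
where each channel satisfies
$$
\mu_j=\nu_j+k\psi_j,\qquad \psi_j=\sqrt{\mu_j^2+y_j^2}-\mu_j+y_j. \tag{2}
$$
For problems with $\|C\|\le\sigma$, define
$$
\beta:=\frac{\sigma^2}{4k+2}-\ell . \tag{3}
$$

With $\sigma=\|C\|$, the gain condition behind the global convergence results of [1, Sec. IV] is $\beta<0$. It restricts neither the dimension nor $K_i$, but it requires $k$ to grow linearly with $\|C\|^2/\ell$. Projected and augmented-Lagrangian dynamics need no such condition. Since it comes from estimating one particular quadratic energy, it could be an artifact of the proof. We show that it marks a change in the behavior of the dynamics, and that its constant is exact.

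1) *Fixed data.* Start the integral state at the optimal multiplier. If $\beta\le0$, the primal error never exceeds its initial value. If $\beta>0$, its worst-case amplification at time $T$ lies between $\frac12e^{\beta T/2}$ and $e^{\beta T}$. The lower bound holds for Euclidean projection problems with full row rank and strict complementarity. Their dimensions and diagonal integral gains depend on $T$.

2) *Moving bounds.* If $\beta<0$ and $C$ has full row rank, all trajectories converge to each other for every continuous $d(t)$. If $\beta>0$, we construct periodic bounds for which the Karush–Kuhn–Tucker (KKT) pair is constant but some trajectory never approaches it. This construction uses two values of the integral gain.

3) *One constraint.* For $k=0$ and $\beta>0$, an unstable periodic response already occurs with one variable, one moving bound, and a large integral gain.

The first result concerns arbitrarily long transients. It does not assert that any single time-invariant problem fails to converge.

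### A. Related Work

1. *Energy Estimates for Multiplier Feedback.* Quadratic energies are standard for projected and augmented primal–dual dynamics [4], [5]. For antiwindup PI feedback on convex problems, the energy is nonincreasing for all positive gains [6, proof of Thm. 3.2]. The closest work is [1]. Its dissipation inequality already yields the upper bounds in Theorem 3, and Proposition 1 adapts its argument to pairs of trajectories. The obstruction proved in [1] concerns cancelling constraint normals and holds for all gains. We are not aware of an earlier lower bound on the proportional gain of FB-PI dynamics for strongly convex problems.

2. *Construction of Worst-Case Trajectories.* Prescribing a trajectory and then fitting a convex function to it is an established technique [7]. It has produced periodic counterexamples for Lur'e systems [8], [9] and for the heavy-ball method [10]. We use this idea with the objective fixed to a squared distance, so that the fitting is done by further FB channels. We also use the integral state as a flat output in the sense of [11]. The duplication of variables in Appendix C is motivated by the representation of monotone operators by convex functions [12].

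## II. Channel Parametrization and Basic Properties

This section describes the signals that one FB channel can carry and the energy that it can generate.

By [1, Sec. II-A], equations (2) determine $(\mu_j,\psi_j)$ uniquely as globally Lipschitz functions of $(y_j,\nu_j)$. Solutions $w=(x,\nu)$ of (1) therefore exist for all $t\ge0$, are unique, and depend continuously on the data over bounded intervals. We write
$$
\|w\|_*^2:=\|x\|^2+\nu^\top K_i^{-1}\nu .
$$

### A. Prescribed Integral States

Call $(y,\nu,\mu,\psi)$ *admissible* if it satisfies (2) componentwise. Admissibility is preserved by positive scaling. Given scalars $\nu$ and $\psi$ with $p:=\nu+(k+1)\psi>0$, the formulas
$$
\mu=\nu+k\psi,\qquad y=\psi-\frac{\psi^2}{2p} \tag{4}
$$
give an admissible quadruple. We may thus prescribe the integral state and compute the constraint signal that produces it.

Every admissible scalar quadruple satisfies
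$$
\nu\psi-\mu y=y\psi-(k+\tfrac12)\psi^2 . \tag{5}
$$
The difference of two such quadruples satisfies
$$
\Delta\nu\,\Delta\psi-\Delta\mu\,\Delta y\le\Delta y\,\Delta\psi-(k+\tfrac12)(\Delta\psi)^2\le\frac{(\Delta y)^2}{4k+2}. \tag{6}
$$
For comparison values $\bar\mu\ge0\ge\bar y$, which need not be complementary, we also have
$$
(\nu-\bar\mu)\psi-(\mu-\bar\mu)(y-\bar y)\le\frac{(y-\bar y)^2}{4k+2}-\bar\mu\bar y . \tag{7}
$$
Inequalities (6) and (7) are variants of the shifted inequality in [1, Sec. IV-A]. Appendix A.1 verifies (4)–(7).

### B. Incremental Dissipation

**Proposition 1 (Incremental estimate).** *Let $\|C\|\le\sigma$ and let $d(t)$ be continuous. The difference of any two solutions of (1) satisfies*
$$
\tfrac12\tfrac{\mathrm d}{\mathrm dt}\|\Delta w\|_*^2\le\beta\|\Delta x\|^2 . \tag{8}
$$
*If $\beta<0$ and $C$ has full row rank, then $\Delta w\to0$ exponentially.*

The proof is in Appendix A.2. For comparison, augmented-Lagrangian feedback uses $\psi=\max\{y,-\nu/k\}$ with $k>0$. Then $\mu$ and $\psi-y$ are nonnegative and complementary. The left side of (6) equals $\Delta\mu\,\Delta(\psi-y)-k(\Delta\psi)^2\le0$, so (8) holds with $-\ell$ in place of $\beta$. The growth constructed below is therefore impossible for that feedback law.

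### C. Extremal Pulses

The last bound in (6) is nearly attained, in the integral sense, by a signal that starts and ends at zero.

**Lemma 2 (Extremal pulses).** *For every $\chi_0<1/(4k+2)$, there are smooth functions $Y,V,U$ on $\mathbb R$ with the following properties.*

1) *$V>0$, and $V'/V$ takes values in a compact subset of $(-1/(k+1),\infty)$.*

2) *$U$ and $Y$ are obtained from $(\nu,\psi)=(V,V')$ by (4), so that $(Y,V,U,V')$ is admissible. These functions and all their derivatives decay exponentially at $\pm\infty$.*

3) *$\int Y^2=1$ and $\chi:=-\int UY>\chi_0$.*

The integral state rises slowly under a small constraint violation. It then decays while the constraint is slack, with $y$ close to $(2k+1)\psi$; see Appendix A.3. Over one pulse, the channel supplies the net energy $\chi\int Y^2$ to the primal variables.

## III. Transient Growth with Fixed Data

This section shows that a time-invariant problem can keep its channels firing extremal pulses for an arbitrarily long time.

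### A. Exact Gain Threshold

Fix $k$, $\ell$, and $\sigma$. Consider all instances of (1), in any dimension, with constant $d$, positive diagonal $K_i$, and a full-row-rank matrix $C$ satisfying $\|C\|\le\sigma$. Each has a unique KKT pair $(x^\star,\mu^\star)$. Define
$$
A(T):=\sup\frac{\|x(T)-x^\star\|}{\|x(0)-x^\star\|},
$$
where the supremum is over these instances and over solutions with $\nu(0)=\mu^\star$ and $x(0)\ne x^\star$. The integral state has no initial error and only the primal error is measured. Hence $A(T)$ does not depend on a choice of norm for the multipliers.

**Theorem 3 (Exact threshold for bounded transients).** *If $\beta\le0$, then $A(T)\le1$ for all $T>0$. If $\beta>0$, then*
$$
\tfrac12e^{\beta T/2}\le A(T)\le e^{\beta T}\qquad\text{for all }T>0. \tag{9}
$$
*More precisely, if $\beta>0$, then for each $T>0$ there is such an instance with $f(x)=\frac\ell2\|x-x_c\|^2$ and a strictly complementary KKT pair, together with a solution satisfying $\nu(0)=\mu^\star$, $x(0)\ne x^\star$, and*
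$$
\|x(t)-x^\star\|>\tfrac12e^{\beta t/2}\|x(0)-x^\star\|,\qquad 0\le t\le T. \tag{10}
$$

Thus the worst-case peak error jumps from $1$ to $\infty$ as soon as $k$ falls below $\sigma^2/(4\ell)-1/2$. Beyond the threshold, no Lyapunov function or other argument can bound the transient in terms of $k$, $\ell$, and $\sigma$ alone. The growth does not come from local instability, since the equilibria in (10) are locally exponentially stable by [1, Sec. III-A].

The proof builds a growing curve that need not solve (1), and then adds constraints that make a true solution follow it. The next two subsections state these ingredients, and Appendix C.3 combines them.

### B. Realization of a Reference Curve

Take $\|C\|<\sigma$, $d=0$, $\mu^\star\ge0$, and $f(x)=\frac\ell2\|x-C^\top\mu^\star/\ell\|^2$, so that $(0,\mu^\star)$ is a KKT pair. A *reference curve* is a continuous, piecewise $C^1$ curve $(\tilde x,\tilde\nu,\tilde\mu,\tilde\psi)$ on $[0,T]$ for which $(C\tilde x,\tilde\nu,\tilde\mu,\tilde\psi)$ is admissible. Define
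$$
\begin{aligned}
F(t)&:=-\dot{\tilde x}(t)-\ell\tilde x(t)-C^\top(\tilde\mu(t)-\mu^\star),\\
\Gamma(t,s)&:=F(t)^\top\tilde x(s),\qquad D(t):=\max\Bigl\{0,\max_{0\le s\le T}\Gamma(t,s)\Bigr\},
\end{aligned} \tag{11}
$$
and the two nonnegative defects
$$
\begin{aligned}
Q&:=\int_0^T[D(t)-\Gamma(t,t)]\,\mathrm dt,\\
R&:=\|K_i^{-1/2}(\tilde\nu(0)-\mu^\star)\|+\int_0^T\|K_i^{-1/2}(\dot{\tilde\nu}-K_i\tilde\psi)\|\,\mathrm dt .
\end{aligned} \tag{12}
$$
The vector $F$ is the force missing from the primal equation, and it may be large. The defect $Q$ only measures how far it is from being an outward normal to the convex hull of the curve and the origin.

**Lemma 4 (Realization by additional constraints).** *Let $\beta\ge0$ and $\eta>0$. One can append finitely many constraints, with nonnegative bounds and positive integral gains, so that the enlarged matrix has norm below $\sigma$ and the solution starting at $x(0)=\tilde x(0)$, $\nu(0)=(\mu^\star,0)$ satisfies*
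$$
\max_{0\le t\le T}\|x(t)-\tilde x(t)\|\le e^{\beta T}\bigl(R+\sqrt{2Q}\bigr)+\eta . \tag{13}
$$

The new constraints have short rows and large integral gains. They leave the optimizer unchanged and add arbitrarily little to $\|C\|$. The proof is in Appendix B.

### C. A Slowing Pulse Train

Fix $0<\sigma_0<\sigma$ and a pulse from Lemma 2 such that
$$
\gamma:=\tfrac12(\sigma_0^2\chi-\ell)>0 .
$$
If $\beta>0$, then $\gamma$ can be taken arbitrarily close to $\beta/2$.

**Lemma 5 (Slowing pulse train).** *For all $T,\zeta>0$, there are a smooth curve $X=(X_0,\dots,X_N)$ on $[0,T]$, integral gains $\kappa_1,\dots,\kappa_N>0$, and smooth admissible quadruples $(\sigma_0X_j,\tilde\nu_j,\tilde\mu_j,\tilde\psi_j)$, $1\le j\le N$, with the following properties. Put $G(t,s):=X(t)^\top X(s)$ and*
$$
\Gamma_0(t,s):=-(\partial_t+\partial_s+\ell)G(t,s)-\sigma_0\sum_{j=1}^N\tilde\mu_j(t)X_j(s). \tag{14}
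$$
*Then, for $t,s\in[0,T]$:*

1) *$G(t,s)>0$ and $e^{2\gamma t}\le G(t,t)\le(1+2\zeta)e^{2\gamma t}$.*

2) *$\Gamma_0(t,s)\le0$ and $\Gamma_0(t,t)\ge-2\sigma_0^2\chi\zeta e^{2\gamma t}$.*

3) *The defect $R$ of these channels, with $\mu^\star=0$, is at most $\zeta$.*

Pulses of several widths travel along a row of channels whose integral gains match their decreasing speed. The slowdown gives the sign of $\Gamma_0$ away from $t=s$ without changing the energy balance at $t=s$.

The kernel $\Gamma_0$ differs from the kernel (11) of the curve $X$ by the term $-\partial_sG$. Appendix C.3 supplies this term through strongly active constraints whose integral states store a copy of $X$. That copy holds half of the energy, which explains the exponent $\beta/2$.

## IV. Convergence with Moving Constraint Bounds

With time-varying bounds, the pulses can be repeated forever. The threshold then governs convergence itself.

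### A. Nonconvergence at a Constant Optimizer

Let $f(x)=\frac\ell2\|x\|^2$ and $d(t)>0$. At every time the KKT pair is $(0,0)$, and all constraints are inactive there. The origin solves (1), so by Proposition 1 it attracts every trajectory when $\beta<0$ and $C$ has full row rank.

**Theorem 6 (Periodic orbits and exact growth rate).** *Let $\beta>0$ and $0\le\gamma<\beta$. There are a full-row-rank matrix $C$ with $\|C\|\le\sigma$, a positive diagonal $K_i$ with at most two distinct entries, and a smooth periodic $d_0(t)>0$ with the following property. For $f(x)=\frac\ell2\|x\|^2$ and $d(t)=e^{\gamma t}d_0(t)$, system (1) has a solution*
$$
(x(t),\nu(t))=e^{\gamma t}(x_0(t),\nu_0(t)),
$$
*where $x_0$ and $\nu_0$ are periodic, $x_0(t)\ne0$, and $\nu_0(t)>0$ for all $t$.*

For $\gamma=0$, the data are periodic and this trajectory stays away from the constant optimizer. Letting $\gamma\uparrow\beta$ shows that the growth rate $\beta$ allowed by (8) cannot be reduced. The proof prescribes all integral states and recovers $d_0$ from (4); see Appendix D.1.

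### B. A Single Constraint

Under pure integral feedback, the threshold appears without high dimension or unequal gains.

**Proposition 7 (Scalar instability).** *Let $k=0$ and $\sigma^2>2\ell$, and consider $\min\frac\ell2x^2$ subject to $\sigma x\le d(t)$, with $x\in\mathbb R$. For every sufficiently large integral gain, there is a smooth periodic $d$ for which (1) has a periodic solution with $\nu>0$ and a Floquet multiplier of modulus greater than one.*

For $\sigma^2\le2\ell$, estimate (8) excludes such a multiplier for every integral gain and every $d$. The proof is in Appendix D.2.

## V. Conclusion

For every proportional gain, the constant $4k+2$ in the condition of Liu and Hu is optimal in two senses, when the dimension and the diagonal integral gains are unrestricted. With fixed data and an optimally initialized integral state, it separates the absence of primal overshoot from arbitrarily large transients. With moving bounds, it separates convergence to a constant optimizer from persistent oscillation. Two questions remain open here. The exponents in (9) differ by a factor of two. Also, apart from Proposition 7, our examples use unequal integral gains, and a common integral gain may allow a weaker condition.

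## Appendix A. Channel Estimates

### A.1. Scalar Identities

In (4), we have $\mu=p-\psi$ and $y=(p^2-\mu^2)/(2p)$. Hence
$$
\sqrt{\mu^2+y^2}=\frac{p^2+\mu^2}{2p}=p-y,
$$
which is (2).

For any admissible quadruple, $\psi+\mu-y=\sqrt{\mu^2+y^2}$. Squaring and substituting $\mu\psi=\nu\psi+k\psi^2$ gives (5). For two quadruples, the reverse triangle inequality gives
$$
(\Delta\psi+\Delta\mu-\Delta y)^2\le(\Delta\mu)^2+(\Delta y)^2 .
$$
The same expansion yields the first inequality in (6). Maximizing over $\Delta\psi$ yields the second.

By (5), the left side of (7) equals
$$
(y-\bar y)\psi-(k+\tfrac12)\psi^2+\bar y(\mu+\psi)-\bar\mu(\psi-y)-\bar\mu\bar y .
$$
Equation (2) gives $\mu+\psi\ge0$ and $\psi-y\ge0$, so the third and fourth terms are nonpositive. Maximizing the first two over $\psi$ proves (7).

### A.2. Proof of Proposition 1

Since $\Delta y=C\Delta x$, strong convexity and (6) give
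$$
\tfrac12\tfrac{\mathrm d}{\mathrm dt}\|\Delta w\|_*^2\le-\ell\|\Delta x\|^2+\sigma\|\Delta x\|\|\Delta\psi\|-(k+\tfrac12)\|\Delta\psi\|^2 .
$$
Maximizing over $\|\Delta\psi\|$ proves (8). If $\beta<0$, the right side is at most $-c(\|\Delta x\|^2+\|\Delta\psi\|^2)$ for some $c>0$.

Following [1, App. D.3], let $Z:=\Delta x^\top C^\top\Delta\nu$. Lipschitz continuity of $\nabla f$ and Young's inequality give a constant $c'$ with
$$
\dot Z\le-\tfrac12\|C^\top\Delta\nu\|^2+c'(\|\Delta x\|^2+\|\Delta\psi\|^2).
$$
For small $\eta>0$, the function $\frac12\|\Delta w\|_*^2+\eta Z$ is equivalent to $\|\Delta w\|_*^2$. Its derivative is at most $-\frac c2\|\Delta x\|^2-\frac\eta2\|C^\top\Delta\nu\|^2$. Full row rank then gives exponential decay. ∎

### A.3. Proof of Lemma 2

Fix $b\in(0,1/(k+1))$ and let $0<a\le1$. Choose a smooth $r:\mathbb R\to[-b,a]$ that equals $a$ on $(-\infty,-a]$ and $-b$ on $[0,\infty)$. Put $V(s):=\exp\int_0^sr$. Then $V+(k+1)V'>0$, and (4) gives
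$$
U=V+kV',\qquad Y=\Bigl(1-\frac{r}{2(1+(k+1)r)}\Bigr)V'.
$$
Outside a bounded interval these functions are decaying exponentials, so parts 1) and 2) hold.

The factor multiplying $V'$ is bounded independently of $a$. On $[0,\infty)$ it equals
$$
c:=1+\frac{b}{2(1-(k+1)b)} .
$$
We also have $\int_{-\infty}^0(V')^2=O(a)$ and $\int_0^\infty(V')^2=b/2$. Integrating (5) and using $\int VV'=0$ therefore gives
$$
\frac{-\int UY}{\int Y^2}=\frac{\int[YV'-(k+\frac12)(V')^2]}{\int Y^2}\longrightarrow\frac{c-k-\frac12}{c^2}\qquad(a\downarrow0).
$$
As $b$ varies, $c$ covers $(1,\infty)$. The last expression tends to $1/(4k+2)$ as $c\to2k+1$, which includes the case $k=0$. Choose $b$, then $a$, and rescale $V$ so that $\int Y^2=1$. ∎

## Appendix B. Proof of Lemma 4

Partition $[0,T]$ into finitely many intervals $I_j$, with the breakpoints of the reference curve among the endpoints. Choose interior points $t_j\in I_j$ and smooth functions $0\le\varphi_j\le1$ compactly supported in the interior of $I_j$. Set
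$$
\bar F(t):=\sum_j\varphi_j(t)F(t_j),\qquad e_2(t):=\sum_j\varphi_j(t)[D(t_j)-\Gamma(t_j,t)]\ge0 .
$$
The functions $F$ and $D$ are piecewise continuous. By refining the partition and then letting each $\varphi_j$ approach the indicator of $I_j$, we can make $\int\|F-\bar F\|$ and $|\int e_2-Q|$ arbitrarily small.

Append the constraints
$$
\epsilon F(t_j)^\top x\le\epsilon D(t_j),
$$
with a common integral gain $\kappa$. Choose $\epsilon>0$ so that the enlarged matrix $\hat C$ has norm below $\sigma$. For the new channels, define the comparison values
$$
\bar\mu_j(t):=\varphi_j(t)/\epsilon\ge0,\qquad\bar y_j(t):=\epsilon[\Gamma(t_j,t)-D(t_j)]\le0 .
$$
They satisfy $-\sum_j\bar\mu_j\bar y_j=e_2$.

For $x$ and the old channels, let $\Delta$ denote the true solution minus the reference curve. For the new channels, set
$$
(\Delta y,\Delta\nu,\Delta\mu,\Delta\psi):=(y-\bar y,\ \nu-\bar\mu,\ \mu-\bar\mu,\ \psi).
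$$
Then $\Delta y=\hat C\Delta x$ and
$$
\Delta\dot x=-\ell\Delta x-\hat C^\top\Delta\mu+F-\bar F .
$$
On the old channels, $\Delta\dot\nu=K_i\Delta\psi-(\dot{\tilde\nu}-K_i\tilde\psi)$. On the new channels, $\Delta\dot\nu=\kappa\Delta\psi-\dot{\bar\mu}$.

Let $E:=\|(\Delta x,\Delta\nu)\|_*$, computed with the enlarged gain matrix. Applying (6) to the old channels and (7) to the new ones gives
$$
\tfrac12\tfrac{\mathrm d}{\mathrm dt}E^2\le\beta E^2+e_1E+e_2,
$$
where
$$
e_1:=\|F-\bar F\|+\|K_i^{-1/2}(\dot{\tilde\nu}-K_i\tilde\psi)\|+\kappa^{-1/2}\|\dot{\bar\mu}\| .
$$
Since $\beta\ge0$, the function $\hat E:=e^{-\beta t}E$ satisfies
$$
\hat E(t)^2\le E(0)^2+2\int_0^Te_2+2\int_0^te_1\hat E .
$$
The square-root form of Gronwall's inequality yields
$$
E(t)\le e^{\beta T}\Bigl[E(0)+\Bigl(2\int_0^Te_2\Bigr)^{1/2}+\int_0^Te_1\Bigr].
$$
Because $\bar\mu(0)=0$, the value $E(0)$ is the first term of $R$. Choosing the partition, the functions $\varphi_j$, then $\epsilon$, and finally a large $\kappa$ proves (13). ∎

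## Appendix C. Construction of the Growing Transient

### C.1. Mixing Pulse Widths

For the pulse fixed in Section III-C, which has $\chi>0$, define
$$
\rho(\tau):=\int Y(r+\tau)Y(r)\,\mathrm dr,\qquad h(\tau):=\int(U+\chi Y)(r+\tau)\,Y(r)\,\mathrm dr .
$$
Both functions are smooth and decay exponentially with all derivatives. Moreover, $\rho$ is even, $\rho(0)=1$, and $h(0)=0$.

We claim that, for every $\zeta>0$, there are $L_0>0$, finitely many scales $c_i>0$, and weights $\alpha_i>0$ summing to one, such that $\bar\rho(\tau):=\sum_i\alpha_i\rho(c_i\tau)$ and $\bar h(\tau):=\sum_i\alpha_ih(c_i\tau)$ satisfy
$$
\zeta+\bar\rho(\tau)>0,\qquad\chi\zeta+\bar h(\tau)-L_0\tau\bar\rho'(\tau)>0\qquad(\tau\in\mathbb R). \tag{C.1}
$$

Let $J(\tau):=\tau\rho'(\tau)$. This function is even, with $J(e^v)=O(e^{-|v|})$ and $\int J(e^v)\,\mathrm dv=-1$. By dominated convergence, we can choose $\delta>0$ such that
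$$
\int(e^{\delta|v|}-1)|J(e^v)|\,\mathrm dv<1 .
$$
Let $q(v):=\frac\delta2e^{-\delta|v|}$. For bounded continuous $H$, write $H_\circ(\tau):=\int H(e^v\tau)q(v)\,\mathrm dv$.

For $\tau\ne0$, put $u:=\log|\tau|$. The bound $|q(v-u)/q(u)-1|\le e^{\delta|v|}-1$ gives
$$
J_\circ(\tau)=\int J(e^v)q(v-u)\,\mathrm dv\le q(u)\Bigl[-1+\int(e^{\delta|v|}-1)|J(e^v)|\,\mathrm dv\Bigr]<0 .
$$
Since $\tau\rho_\circ'(\tau)=J_\circ(\tau)$ for $\tau\ne0$ and $\rho_\circ$ vanishes at infinity, it follows that $\rho_\circ>0$.

The function $h_\circ$ is continuous and vanishes at zero and at infinity. The set $\{h_\circ\le-\chi\zeta/2\}$ is therefore compact and excludes zero, so $-J_\circ$ has a positive lower bound on it. For large $L_0$, we obtain $h_\circ-L_0J_\circ\ge-\chi\zeta/2$ everywhere.

Finally, for $H\in\{\rho,h,J\}$, both $H(\tau)$ and $\tau H'(\tau)$ are bounded. Hence $v\mapsto H(e^v\tau)$ is bounded and Lipschitz, uniformly in $\tau$. We can thus replace $q(v)\,\mathrm dv$ by a finitely supported probability measure while changing the three averages by an arbitrarily small amount, uniformly in $\tau$. This proves (C.1).

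### C.2. Proof of Lemma 5

Set $L:=\sigma_0^2L_0$ and $\theta(t):=-\omega e^{-Lt}$, where $\omega>0$. For a mesh size $\eta>0$, index the channels by $j=(i,\xi)$, with $\xi\in\eta\mathbb Z$ and $|\xi|\le1/\eta$. Define
$$
\begin{aligned}
(\sigma_0X_j,\tilde\nu_j,\tilde\mu_j,\tilde\psi_j)(t)&:=\sigma_0\sqrt{\alpha_i\eta}\,e^{\gamma t}\,(Y,V,U,V')(c_i\theta(t)-\xi),\\
\kappa_j&:=L(1+|\xi|),\qquad X_0(t):=\sqrt\zeta\,e^{\gamma t}.
\end{aligned}
$$
These quadruples are admissible by homogeneity.

For fixed $\omega$, the sums over $\xi$ below are Riemann sums. Their integrands are continuous and decay exponentially in $\xi$, uniformly for $t,s\in[0,T]$. They therefore converge uniformly as $\eta\downarrow0$.

*The defect $R$.* Write $r:=c_i\theta(t)-\xi$. Since $\dot\theta=-L\theta>0$, we have $c_i\dot\theta=L|r+\xi|$, and so $|c_i\dot\theta-\kappa_j|\le L(1+|r|)$. Differentiation gives
$$
\dot{\tilde\nu}_j-\kappa_j\tilde\psi_j=\sigma_0\sqrt{\alpha_i\eta}\,e^{\gamma t}\bigl[\gamma V(r)+(c_i\dot\theta-\kappa_j)V'(r)\bigr].
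$$
This quantity and $\tilde\nu_j$ are both bounded in absolute value by $\sqrt{\alpha_i\eta}\,W(r)$, where
$$
W(r):=\sigma_0e^{\gamma T}\bigl[(1+\gamma)V(r)+L(1+|r|)|V'(r)|\bigr].
$$
The squares of the weighted norms in (12) are thus bounded by Riemann sums for
$$
\sum_i\alpha_i\int\frac{W(r)^2}{L(1+|c_i\theta(t)-r|)}\,\mathrm dr .
$$
The function $W$ does not depend on $\omega$, and $|\theta(t)|\ge\omega e^{-LT}$. By dominated convergence, this expression tends to zero as $\omega\to\infty$, uniformly on $[0,T]$. Fix $\omega$ so large that part 3) holds for all sufficiently small $\eta$.

*The kernels.* Put $\tau:=\theta(t)-\theta(s)$. As $\eta\downarrow0$,
$$
G(t,s)\longrightarrow e^{\gamma(t+s)}[\zeta+\bar\rho(\tau)],
$$
together with its first derivatives. Likewise,
$$
\sigma_0\sum_j\tilde\mu_j(t)X_j(s)\longrightarrow\sigma_0^2e^{\gamma(t+s)}[\bar h(\tau)-\chi\bar\rho(\tau)].
$$
Using $(\partial_t+\partial_s)\tau=-L\tau$ and $2\gamma+\ell=\sigma_0^2\chi$, we obtain
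$$
\Gamma_0(t,s)\longrightarrow-\sigma_0^2e^{\gamma(t+s)}\bigl[\chi\zeta+\bar h(\tau)-L_0\tau\bar\rho'(\tau)\bigr].
$$
By (C.1), the limit of $G$ is strictly positive and the limit of $\Gamma_0$ is strictly negative on the compact set $[0,T]^2$. On the diagonal, they equal $(1+\zeta)e^{2\gamma t}$ and $-\sigma_0^2\chi\zeta e^{2\gamma t}$, respectively. Parts 1) and 2) follow for small $\eta$. ∎

### C.3. Proof of Theorem 3

The upper bounds follow from (8), with the equilibrium as the second solution. For the lower bound, let $\beta>0$ and fix $T$. Choose $\sigma_0$ and the pulse so that $\gamma>0$ and $e^{(\beta/2-\gamma)T}\le1.1$. Apply Lemma 5 with a small $\zeta$.

*Step 1: The reference curve.* We use primal variables
$$
(\xi,z,u)\in\mathbb R^{N+1}\times\mathbb R^{N+1}\times\mathbb R
$$
and two groups of constraints.

- The constraints $\sigma_0\xi_j\le0$, $1\le j\le N$, have optimal multipliers zero. Their gains and reference signals are those of Lemma 5.
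- The constraints $\sigma_0z_j\le0$, $0\le j\le N$, have a common gain $\Lambda$ and optimal multipliers $B\sqrt\Lambda$, where $B:=1+\max_t\|X(t)\|$.

Thus $\|C\|=\sigma_0$. The objective is the one specified in Section III-B.

For a large $\Omega$, let
$$
t_0:=\frac{\pi}{2\Omega},\qquad\vartheta(t):=\min\{\Omega t,\pi/2\},\qquad S:=\sin\vartheta .
$$
Note that $\dot S=\Omega\cos\vartheta$ on all of $[0,T]$. Set
$$
\tilde\xi:=X,\qquad\tilde u:=\|X(0)\|\cos\vartheta,\qquad\lambda:=SX .
$$
On the second group of channels, prescribe
$$
\tilde\nu:=\sqrt\Lambda\,(B\mathbf 1+\lambda),\qquad\tilde\psi:=\dot\lambda/\sqrt\Lambda .
$$
For large $\Lambda$, every component of $\tilde\nu+(k+1)\tilde\psi$ exceeds $\sqrt\Lambda/2$. We can therefore define $\tilde\mu$ and $\sigma_0\tilde z$ by (4).

Since $\dot\lambda$ is continuous and piecewise smooth, this gives a reference curve with $\tilde x=(X,\tilde z,\tilde u)$. On the second group, $\tilde\nu(0)=\mu^\star$ and $\dot{\tilde\nu}=\Lambda\tilde\psi$. Hence $R\le\zeta$.

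*Step 2: The kernel $\Gamma$.* For fixed $\Omega$ and $\Lambda\to\infty$, the second group satisfies
$$
\begin{aligned}
\sigma_0\tilde z&=\Lambda^{-1/2}\dot\lambda+O(\Lambda^{-3/2}),\qquad\dot{\tilde z}=O(\Lambda^{-1/2}),\\
\tilde\mu-\mu^\star&=\Lambda^{1/2}\lambda+O(\Lambda^{-1/2}).
\end{aligned}
$$
The $z$ variables thus contribute $-\lambda(t)^\top\dot\lambda(s)+O(\Lambda^{-1})$ to $\Gamma(t,s)$. The $\xi$ variables contribute $\Gamma_0+\partial_sG$. Expanding $\lambda=SX$ and adding the contribution of $u$ gives $\Gamma=\Gamma_1+O(\Lambda^{-1})$ uniformly, where
$$
\begin{aligned}
\Gamma_1(t,s):={}&\Gamma_0(t,s)+[1-S(t)S(s)]\,\partial_sG(t,s)\\
&-\Omega S(t)\cos\vartheta(s)\,G(t,s)-[\dot{\tilde u}(t)+\ell\tilde u(t)]\tilde u(s).
\end{aligned} \tag{C.2}
$$
Take $\Omega\ge\max_{[0,T]^2}|\partial_sG|/G$, which is finite by part 1) of Lemma 5.

Suppose first that $t>t_0$. Then $S(t)=1$ and the last term of (C.2) vanishes. Since $0\le1-\sin\vartheta\le\cos\vartheta$, the two middle terms have a nonpositive sum. Both vanish at $s=t$. Consequently,
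$$
\Gamma_1(t,s)\le0\quad\text{for all }s,\qquad\Gamma_1(t,t)=\Gamma_0(t,t).
$$

Suppose next that $t<t_0$. The third term of (C.2) and $-\dot{\tilde u}(t)\tilde u(s)$ sum to
$$
\Omega S(t)\cos\vartheta(s)\,[G(0,0)-G(t,s)].
$$
This vanishes for $s\ge t_0$. For $s<t_0$, the bracket is $O(\Omega^{-1})$. The remaining terms are bounded, so $|\Gamma_1(t,s)|$ is bounded independently of $\Omega$ and $s$.

Combining the two cases gives
$$
\limsup_{\Lambda\to\infty}Q\le2\sigma_0^2\chi\zeta Te^{2\gamma T}+O(\Omega^{-1}).
$$
Choosing $\zeta$ small, then $\Omega$ large, and then $\Lambda$ large makes both $Q$ and $R$ arbitrarily small.

*Step 3: A true solution.* Lemma 5 gives
$$
\|\tilde x(t)\|\ge e^{\gamma t},\qquad\|\tilde x(0)\|^2\le2+4\zeta+O(\Lambda^{-1}).
$$
By Lemma 4, after appending constraints there is a solution that starts at $\tilde x(0)$ and stays arbitrarily close to $\tilde x$. The optimizer is still zero, and the integral state starts at an optimal multiplier, which we again denote by $\mu^\star$. Since $1/(1.1\sqrt2)>0.6$, we can arrange that
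$$
\|x(t)\|\ge0.6\,e^{\beta t/2}\|x(0)\|,\qquad0\le t\le T .
$$

*Step 4: Full row rank and strict complementarity.* Let $C$ now denote the enlarged matrix, so that $\|C\|<\sigma$. For $\delta\ge0$, make three changes.

- Add one primal variable per constraint, initialized at zero, and replace $C$ by $C_\delta:=[\,C\ \ \delta I\,]$.
- Add $\delta$ to the bound of every constraint with $\mu_j^\star=0$.
- Use the objective $\frac\ell2\|x-C_\delta^\top\mu^\star/\ell\|^2$.

For small $\delta>0$, the matrix $C_\delta$ has full row rank and norm at most $\sigma$. The unique KKT pair is $(0,\mu^\star)$, and it is strictly complementary. At $\delta=0$, the new variables remain zero and we recover the solution of Step 3. Continuous dependence on $\delta$ proves (10), and hence (9). ∎

## Appendix D. Constructions with Moving Bounds

### D.1. Proof of Theorem 6

Write $\partial:=\frac{\mathrm d}{\mathrm dt}+\gamma$. By homogeneity, it suffices to find a smooth periodic $x$ that never vanishes and smooth admissible signals $(y,\nu,\mu,\psi)$ of the same period, with $\nu>0$, such that
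$$
\partial\nu=K_i\psi,\qquad(\partial+\ell)x=-C^\top\mu,\qquad d_0:=Cx-y>0 . \tag{D.1}
$$

*Step 1: Periodic pulses.* Choose $0<\sigma_0<\sigma$ and a pulse with $\sigma_0^2\chi>\ell+\gamma$. For $P,\omega\ge1$, define
$$
V_P(s):=\sum_{n\in\mathbb Z}V(s+nP),\qquad\Psi:=V_P'+\gamma V_P/\omega .
$$
The ratio $V_P'/V_P$ has the same upper and lower bounds as $V'/V$. Formula (4) therefore gives a $P$-periodic admissible quadruple $(Y_P,V_P,U_P,\Psi)$.

On $[-P/2,P/2]$, these functions have an exponentially decaying bound independent of $P$ and $\omega$. They converge pointwise to $(Y,V,U,V')$ as $P,\omega\to\infty$. By dominated convergence, we can fix $P$ and $\omega$ such that
$$
\int_{-P/2}^{P/2}\bigl[-\sigma_0^2U_PY_P-(\ell+\gamma)Y_P^2\bigr]\,\mathrm ds>0 . \tag{D.2}
$$

In $\mathbb R^N$, take the rows $\sigma_0e_j^\top$, $1\le j\le N$, with integral gain $\omega$. Set
$$
\begin{aligned}
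(y_j,\nu_j,\mu_j,\psi_j)(t)&:=\sigma_0N^{-1/2}(Y_P,V_P,U_P,\Psi)(\omega t-jP/N),\\
x_j&:=y_j/\sigma_0+\eta .
\end{aligned}
$$
Then $\partial\nu_j=\omega\psi_j$ and $d_{0,j}=\sigma_0\eta$. The force still to be supplied is
$$
F:=-(\partial+\ell)x-\sigma_0\mu .
$$
At $\eta=0$, the product $F^\top x$ is a Riemann sum for the mean of $-\omega Y_PY_P'$ plus the integrand of (D.2). The first term has mean zero. We may thus fix a large $N$, and then a small $\eta>0$, such that $F(t)^\top x(t)>0$ for all $t$. In particular, $x(t)\ne0$.

*Step 2: Directions for the remaining force.* For each $t$, choose a small simplex with barycenter $F(t)$ in the hyperplane through $F(t)$ orthogonal to $F(t)$. Its $N$ vertices form a basis in which $F(t)$ has positive coordinates. Each vertex has a positive inner product with $x(t)$.

Both properties persist at nearby times. Cover the time circle by finitely many open arcs, each with one basis that has both properties on its closure. Choose a smooth partition of unity subordinate to this cover, and discard its identically zero members.

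List all the basis vectors as $n_j$. Let $I_j$ and $\varphi_j$ be the arc and partition function of the basis containing $n_j$. Rescale these vectors by a common positive factor so that appending the rows $n_j^\top$ keeps the matrix norm below $\sigma$.

For a periodic vector function $H$, let $p_j[H]$ be $\varphi_j$ times the coordinate of $H$ along $n_j$ in its basis. Then
$$
\sum_jp_j[H]\,n_j=H .
$$
There is also $c>0$ such that $p_j[H]\ge c\varphi_j$ whenever $H$ is sufficiently close to $F$ in the supremum norm.

*Step 3: Exact channel signals.* Give the new channels the integral gain $\Lambda$, and put $\mathcal D:=\partial/\Lambda$. On periodic functions and for $a>0$,
$$
(1+a\mathcal D)^{-1}H(t)=\frac\Lambda a\int_0^\infty e^{-(\Lambda/a+\gamma)r}H(t-r)\,\mathrm dr . \tag{D.3}
$$
This operator commutes with differentiation and does not increase the supremum norm. For $a=0$ it is the identity. Hence
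$$
\hat F:=(1+(k+1)\mathcal D)(1+k\mathcal D)^{-1}F=F+(1+k\mathcal D)^{-1}\mathcal DF
$$
tends to $F$ in $C^1$ as $\Lambda\to\infty$. For $\delta>0$, define on the new channels
$$
p_j:=p_j\Bigl[\hat F-\delta\sum_in_i\Bigr]+\delta,\qquad\nu_j:=(1+(k+1)\mathcal D)^{-1}p_j,\qquad\psi_j:=\mathcal D\nu_j .
$$
For all large $\Lambda$ and small $\delta$, the functions $p_j$ are uniformly bounded in $C^1$ and satisfy $p_j\ge c\varphi_j+\delta$. In particular, $\nu_j>0$.

Since $p_j=\nu_j+(k+1)\psi_j>0$, formula (4) defines $\mu_j$ and $y_j$. From $\sum_jp_jn_j=\hat F$, we obtain
$$
\sum_j\mu_jn_j=(1+k\mathcal D)(1+(k+1)\mathcal D)^{-1}\hat F=F .
$$
Both differential equations in (D.1) now hold.

It remains to show that $n_j^\top x>y_j$. On $I_j$, the product $n_j^\top x$ has a positive lower bound, whereas $y_j\le\psi_j=O(\Lambda^{-1})$ uniformly in $\delta$. Fix $\Lambda$ large enough for the inequality to hold there.

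Outside $I_j$, we have $p_j=\delta$ and $\psi_j=(\delta-\nu_j)/(k+1)$. By (D.3) and $p_j\ge c\varphi_j$, the function $\nu_j$ has a positive lower bound independent of $\delta$. Therefore
$$
y_j=\psi_j-\frac{\psi_j^2}{2\delta}\longrightarrow-\infty
$$
uniformly outside $I_j$ as $\delta\downarrow0$. A small $\delta$ gives $d_0>0$.

*Step 4: Full row rank.* Let $\mu$ now collect all multipliers. Replace $C$ by $[\,C\ \ \epsilon I\,]$, and let the new primal variables be the periodic solution of $(\partial+\ell)z=-\epsilon\mu$. Keep all channel signals and replace $d_0$ by $d_0+\epsilon z$. For small $\epsilon>0$, conditions (D.1) still hold, and the matrix has full row rank and norm at most $\sigma$. ∎

### D.2. Proof of Proposition 7

Write the integral gain as $\omega^2/\sigma^2$ and put $s:=\omega t$. For $\eta>0$, prescribe
$$
\nu=\mu:=\sqrt{\sin^2s+\eta},\qquad r(s):=\frac{\sin s\cos s}{\sin^2s+\eta},\qquad\psi:=\frac{\sigma^2r\nu}{\omega}.
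$$
The integral equation in (1) holds. For large $\omega$, we have $\nu+\psi>0$, so (4) defines $y$. Let $x$ be the periodic solution of $\dot x=-\ell x-\sigma\nu$, and set $d:=\sigma x-y$. This gives a solution of (1) with period $\pi/\omega$.

Along this solution, $y/\mu=\sigma^2r/\omega+O(\omega^{-2})$. The derivatives of the residual are therefore
$$
\partial_y\psi=1+\frac{\sigma^2r}{\omega}+O(\omega^{-2}),\qquad\partial_\mu\psi=-\frac{\sigma^4r^2}{2\omega^2}+O(\omega^{-3}).
$$
In the coordinates $(\delta x,\sigma\,\delta\nu/\omega)$ and the time $s$, the variational equation has the matrix $A_0+\omega^{-1}A_1(s)+O(\omega^{-2})$, where
$$
A_0=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad A_1=\begin{bmatrix}-\ell&0\\\sigma^2r&-\sigma^2r^2/2\end{bmatrix}.
$$
Its monodromy matrix is $-[I+\omega^{-1}M+O(\omega^{-2})]$, with
$$
M:=\int_0^\pi e^{-sA_0}A_1(s)e^{sA_0}\,\mathrm ds .
$$
The integrand of $M_{21}$ is odd and $\pi$-periodic, so $M_{21}=0$. Thus $M$ has the eigenvalue
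$$
M_{11}=\frac\pi2\Bigl(\frac{\sigma^2}{2}-\ell\Bigr)-\frac{\sigma^2}{2}\int_0^\pi\Bigl(\frac{\eta\cos s}{\sin^2s+\eta}\Bigr)^2\mathrm ds .
$$
The integral tends to zero as $\eta\downarrow0$, so we can fix $\eta$ with $M_{11}>0$. The monodromy matrix then has an eigenvalue $-1-(M_{11}+o(1))/\omega$, whose modulus exceeds one for all sufficiently large $\omega$. ∎
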